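# A Short Proof of the Softmax Gradient Bound for Partially Compiled Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially compiled arithmetic circuit replaces subformulas that have no trainable parameter by approximate model counts. Dierckx, Dubray and Nijssen proved that this increases the magnitude of a partial derivative by at most $\varepsilon(\frac34+\frac12\varepsilon)$, when the parameters are softmax logits and a multiplicative error budget $1+\varepsilon$ is divided among independent components. Their proof follows the error along every path of the circuit. We give a short, self-contained proof in the same setting. The error of the circuit is a bounded affine function of one probability, so its slope is bounded. This argument also gives more: the exact and approximate derivatives differ by at most $\frac14(\varepsilon+\frac{\varepsilon}{1+\varepsilon})\le\frac{\varepsilon}{2}$. The first constant is optimal when approximate counts are not clipped at $1$.

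**Keywords:** Model Counting · Arithmetic Circuits · Sensitivity Analysis

## 1 Introduction

Many neurosymbolic systems learn by differentiating an arithmetic circuit (AC) that computes a *weighted model count* (WMC). A complete circuit can be too large to build. Dierckx, Dubray and Nijssen [6] therefore stop the compilation at subformulas without trainable parameters and store an approximate count for each of them. Their main theorem controls the effect of these approximations on the gradient.

Their proof first differentiates the circuit and then estimates the error in the resulting expression, which takes several pages. We reverse the two steps. The guarantee on the *value* of the circuit holds for every setting of the parameters. When one logit varies, the error on that value is an affine function of the corresponding softmax probability. A line that stays close to zero on $(0,1)$ has a small slope, and the theorem follows.

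The complete proof is one induction and one use of the chain rule. It covers multi-valued distributions and every $\varepsilon\ge0$, under the softmax parametrization and error allocation used in [6].

## 2 Related Work

The theorem and the compilation method are due to [6], which builds on the Schlandals solver [8]. The propagation of relative errors through sums and products is standard (see, e.g., [1]) and appears as [6, Theorem 2]. We prove it again within our induction.

The multilinearity of the functions computed by compiled circuits is the basis of Darwiche's differential approach to inference [4]. In the sensitivity analysis of Bayesian networks, it is classical that the probability of an event is affine in one parameter when the rest of its distribution is rescaled proportionally [2,3,9]. Changing one softmax logit performs exactly this rescaling. In the same spirit, Maene et al. [10] write a derivative of the WMC as a difference of two conditioned counts, and discuss approximating those counts separately. We take the affine viewpoint from these works. Our contribution is to apply it to the *error* of a partial circuit.

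The authors of [6] later obtained gradient guarantees for a different construction, a pair of lower- and upper-bound circuits [7]; see also the thesis [5]. We could not consult the full texts of these two works. Our comparison is therefore with the proof in [6], the only proof of the theorem that we know.

## 3 Gradients of Partial Circuits

This section fixes the setting and states the result. The setting includes two conventions that [6] gives in its appendices: the softmax parametrization and the allocation of the error.

**Problem Setting** A query $F$ is a formula over independent distributions, each with a finite domain of at least two values. A Boolean variable is a distribution with two values. Each distribution is either known or trainable. A trainable distribution $D$ has one real parameter $w_u$, called a *logit*, for each value $u$, and

$$P(u)=\frac{e^{w_u}}{\sum_{u'\in dom(D)}e^{w_{u'}}}.$$

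The count $P[F]$ is the probability of the query. In particular, $0\le P[F]\le1$ for all values of the logits.

**Partial Compilation** A *partial AC* for $F$ is a finite circuit of sum and product nodes with three kinds of leaves:

- probabilities $P(u)$ of values of trainable distributions;
- exact nonnegative constants;
- *approximation nodes*, which store a fixed estimate $\tilde P[G]$ of $P[G]$ for a subformula $G$ over known distributions.

Only the first kind depends on the logits. Products combine independent parts: the leaves of any one trainable distribution occur in the subcircuit of at most one child of a product node. We view the circuit as a tree by copying shared nodes, which changes no value.

Let $\tilde P_n$ be the value of node $n$, and let $P_n$ be its value when every estimate $\tilde P[G]$ is replaced by $P[G]$. At the root $r$ we have $P_r=P[F]$ for all values of the logits, and we write $\tilde P[F]=\tilde P_r$.

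The circuit has *error rate* $\varepsilon$ if its nodes can be given tolerances $\lambda_n\ge1$, with $\lambda_r=1+\varepsilon$, such that

$$
\begin{cases}
\max_c\lambda_c\le\lambda_n & \text{if } n \text{ is a sum node},\\
\prod_c\lambda_c\le\lambda_n & \text{if } n \text{ is a product node},\\
P_n/\lambda_n\le\tilde P_n\le\lambda_nP_n & \text{if } n \text{ is an approximation node},
\end{cases}\tag{1}
$$

where $c$ ranges over the children of $n$. The circuits and the allocation rule of [6] satisfy these definitions (Appendix B).

**Theorem 1.** *Let $\tilde P[F]$ be computed by a partial AC with error rate $\varepsilon\ge0$ in the sense of (1). For every softmax logit $w$, and at all values of the logits,*

$$\left|\frac{\partial\tilde P[F]}{\partial w}-\frac{\partial P[F]}{\partial w}\right|\le\frac14\left(\varepsilon+\frac{\varepsilon}{1+\varepsilon}\right).\tag{2}$$

*In particular, the bound of [6, Theorem 1] holds:*

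$$\left|\frac{\partial\tilde P[F]}{\partial w}\right|\le\left|\frac{\partial P[F]}{\partial w}\right|+\varepsilon\left(\frac34+\frac12\varepsilon\right).\tag{3}$$

*(The proof is given in Appendix A.)*

## 4 Analysis of the Bound

We consider three questions: I) Which steps of the earlier proof disappear? II) Can the constant be improved? III) Are the two conventions needed? One family of queries answers the last two. The proof of Theorem 1 does not depend on this section.

### 4.1 A Family of Queries

For $k\ge1$, let

$$F_k=\bigwedge_{i=1}^k\big((\neg x\lor a_i\lor b_i)\land(x\lor c_i\lor d_i)\big).$$

Only $x$ is trainable. Its value $\top$ has logit $w$ and probability $t$. Every other variable is false with probability $\sqrt{1-q}$, where $0<q<1$.

Branching on $x$ leaves either the $k$ components $a_i\lor b_i$ or the $k$ components $c_i\lor d_i$. Each has probability $q$, so $P[F_k]=q^k$ and the exact gradient is zero. For some $\mu\ge1$, estimate the components of the first branch by $\mu q$ and those of the second by $q/\mu$. Then

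$$\tilde P[F_k]=q^k\big(t\mu^k+(1-t)\mu^{-k}\big),\qquad \frac{\partial\tilde P[F_k]}{\partial w}\bigg|_{t=1/2}=\frac{q^k}{4}\big(\mu^k-\mu^{-k}\big).\tag{4}$$

### 4.2 Results

**I) Which steps of the earlier proof disappear?** Both proofs propagate relative errors from the leaves to the root. The proof in [6] then expands the derivative as a sum over paths, bounds the error of each path factor by a geometric series, distinguishes cases by the signs of differences between branches, and bounds the total probability of the paths. We replace these four steps by the observation that the error is affine.

**II) Can the constant be improved?** No. Take $k=1$ and $\mu=1+\varepsilon$, so that the circuit has error rate $\varepsilon$. By (4), the gradient error is $q$ times the right-hand side of (2), and $q$ can be arbitrarily close to $1$. This uses an estimate larger than $1$, which the definition of an $\varepsilon$-approximation permits. If estimates must be at most $1$, the choice $q=1/(1+\varepsilon)$, for $\varepsilon>0$, shows that (2) is still optimal up to a factor $1+\varepsilon$.

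**III) Are the two conventions needed?** Yes, even for (3). Take $\varepsilon=0.1$, $\mu=1.1$ and $q=0.9$. The right-hand side of (3) is then $0.08$.

For $k=3$, each approximation node is within a factor $1+\varepsilon$ of its exact value. So is the root at $t=\frac12$, where $\tilde P[F_3]/P[F_3]\approx1.04$. Yet the derivative in (4) exceeds $0.10$. These two guarantees therefore cannot replace the allocation (1).

For $k=1$, the allocation (1) holds, but $\partial\tilde P[F_1]/\partial t=0.9\,(1.1-1/1.1)>0.17$. The bound therefore fails if the derivative is taken with respect to the probability instead of the logit.

## 5 Conclusion

For softmax parameters and an error budget divided at product nodes, the gradient bound of [6] follows from a bound on the slope of a line. The same argument bounds the distance between the exact and approximate derivatives by $\varepsilon/2$. It uses the fact that approximation nodes are constants. Estimates that depend on trainable parameters need not be affine and would require a separate analysis.

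## A Proof of the Theorems

Let $w=w_v$ be the logit of a value $v$ of a distribution $D$, and fix all other logits. Put $t=P(v)$ and $S=\sum_{u\in dom(D),\,u\ne v}e^{w_u}>0$. Then

$$t=\frac{e^w}{e^w+S},\qquad P(u)=(1-t)\,\frac{e^{w_u}}{S}\quad\text{for } u\in dom(D)\setminus\{v\}.\tag{5}$$

As $w$ ranges over $\mathbb R$, the probability $t$ ranges over $(0,1)$, and $dt/dw=t(1-t)\le\frac14$. We regard all node values as functions of $t$.

**Theorem 2.** *At every node $n$ of a partial AC satisfying (1), $P_n$ and $\tilde P_n$ are nonnegative affine functions of $t\in(0,1)$, and $P_n/\lambda_n\le\tilde P_n\le\lambda_nP_n$ on this whole interval.*

*Proof.* We use induction from the leaves. Nonnegativity is immediate in each case.

**Case** $n$ is a leaf. Both values are constant or given by (5), hence affine. The inequalities hold by (1) at an approximation node. At any other leaf, $\tilde P_n=P_n$ and $\lambda_n\ge1$.

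**Case** $n$ is a `sum` node. A sum of affine functions is affine. Adding the children's inequalities and using $\lambda_c\le\lambda_n$ gives the inequalities for $n$.

**Case** $n$ is a `product` node. At most one child contains leaves of $D$, so at most one factor depends on $t$ and the product is affine. Multiplying the children's inequalities and using $\prod_c\lambda_c\le\lambda_n$ gives the inequalities for $n$. ∎

### A.1 Theorem 1

*Proof.* By Theorem 2 at the root, the error $E(t)=\tilde P[F]-P[F]$ is affine and lies between $-\frac{\varepsilon}{1+\varepsilon}P[F]$ and $\varepsilon P[F]$. Since $P[F]\le1$,

$$-\frac{\varepsilon}{1+\varepsilon}\le E(t)\le\varepsilon\qquad\text{for all } t\in(0,1).$$

By continuity, the affine function $E$ also satisfies these bounds at $0$ and $1$. Its slope is $E(1)-E(0)$, so

$$\left|\frac{\partial\tilde P[F]}{\partial w}-\frac{\partial P[F]}{\partial w}\right|=t(1-t)\,\big|E(1)-E(0)\big|\le\frac14\left(\varepsilon+\frac{\varepsilon}{1+\varepsilon}\right).$$

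This is (2). The right-hand side is at most $\frac\varepsilon2\le\varepsilon(\frac34+\frac12\varepsilon)$, so the triangle inequality gives (3). ∎

## B Relation to the Original Compilation Method

We check that Section 3 covers the circuits of [6]. Their compiler creates a sum node when it branches on a distribution. Each branch multiplies the probabilities of the values just assigned by the counts of the independent components that remain. An assigned distribution no longer occurs in these components, and different components share no distribution. Hence each distribution occurs in at most one factor of a product. The approximate counter is called only on formulas without trainable distributions, so its outputs are constants.

The allocation rule of [6] starts with tolerance $1+\varepsilon$ at the root. A sum node passes its tolerance to each child. A product node with tolerance $\lambda$ passes $\lambda^{1/k}$ to each of its $k$ components. Giving tolerance $1$ to the remaining, exact factors yields (1). A cached node must meet the tolerance of every path that reaches it, as the path estimates of [6] also require. Appendix B of [6] writes the reduction as $\sqrt[k]{\varepsilon}$. We follow the rule $\sqrt[k]{1+\varepsilon}$ stated in [6, Theorem 2] and used in the proof of its main theorem.
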